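\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,url}
\begin{document}
\title{Backgammon with a Doubling Cube and Large Dice is EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Backgammon with a Cube and Large Dice is EXPTIME-Complete}
\institute{}
\maketitle

\begin{abstract}
We determine the complexity of backgammon played with two fair dice, an optimal opponent and a capped doubling cube, when the length of the board, the number of pieces and the number of faces on the dice are all given in unary. Deciding whether the expected payoff of a position reaches a given rational number is EXPTIME-Complete, and finding an optimal play is EXPTIME-Hard. The earlier hardness results, due to Witter, choose the rolls as part of the reduction and leave the upper bound open. Our upper bound also covers six-sided dice and play without a cube. Our lower bound concerns exact payoffs, and it uses both the cube and dice whose size is proportional to the board.
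\end{abstract}

\section{Introduction}
Backgammon is a race between two players in which dice decide how far the pieces move. A lone piece can be hit and sent back to the start, so the race has no fixed length. Since the 1920s the game has been played with a doubling cube: before rolling, a player may demand that the opponent either concede or continue for twice the stakes. The expected payoff of a position under optimal play is called its \emph{equity}.

Programs have played the game well for decades \cite{berliner,tesauro}, and cube decisions have been analyzed in idealized models \cite{ju,keeler}. Much less is known about exact play. Demaine asked for the complexity of backgammon in 2001 \cite{demaine}, and the only published answer we know of is due to Witter \cite{witter}. That paper gives NP-, PSPACE- and EXPTIME-Hardness reductions for three settings, which differ in what the player knows about the opponent and the rolls. In all three the reduction supplies the rolls, and the opponent helps to operate the gadgets. The reductions therefore do not address equity under fair dice. Witter also asks which class contains backgammon, given that play can go on indefinitely. Table~\ref{tab:games} compares the situation with that of other traditional games.

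\begin{table}[h]
\centering
\caption{Complexity of some traditional games on large boards.}
\label{tab:games}
\begin{tabular}{|l|l|}
\hline
Game & Complexity \\
\hline
Chess, Checkers, Go & EXPTIME-Complete \cite{fraenkel,robsoncheckers,robsongo} \\
Kalah, unary counts & PSPACE-Complete \cite{kalah} \\
Backgammon, rolls chosen by the reduction & EXPTIME-Hard \cite{witter} \\
Backgammon, fair six-sided dice & in EXPTIME (this paper) \\
Backgammon, fair $s$-sided dice, capped cube & EXPTIME-Complete (this paper) \\
\hline
\end{tabular}
\end{table}

In this paper the dice are fair and both players play optimally. We keep the usual rules, including doubles and the cube, and let the board, the dice and the number of pieces grow. All three are written in unary. We prove that comparing the equity with a rational threshold is EXPTIME-Complete. Consequently no polynomial-time algorithm plays this game perfectly.

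Two obstacles stand in the way of a lower bound. The first is that fair dice soon wreck any gadget. The simulation must run for exponentially many turns, so its outcome may change the equity by only a doubly exponentially small amount. Estimates of the wrecked positions are then useless, and we need their exact values. The cube provides them. A player who is on turn, may double and wins with probability at least $0.9$ collects exactly one stake. We build a rally in which the players hit each other on every turn and any miss has this effect.

The second obstacle is that polynomially many pieces must support exponentially many changes of memory. A piece moves backward only when it is hit, so the rally itself has to carry the computation. In our rally every piece makes four moves before it is hit again, and their lengths must have a fixed sum. We show that this arithmetic constraint still leaves room to simulate an alternating Turing machine.

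The lower bound has three restrictions. It needs the cube, although one available double is enough. It needs dice with about one sixth as many faces as the board has points. It also says nothing about approximating the equity. The upper bound applies with or without the cube, to dice with six or more faces.

Section~\ref{sec:gen} states the rules and the problem. Section~\ref{sec:upper} proves membership in EXPTIME. Section~\ref{sec:walk} proves that an arithmetic game is EXPTIME-Hard, and Section~\ref{sec:hard} plays that game on the backgammon board.

\section{Money Backgammon and its Generalization}\label{sec:gen}
As in \cite{witter}, we unfold the board into a line of points $1,\dots,n$. Black's \emph{own point} $j$ is point $j$, and White's own point $j$ is point $n+1-j$. Each player moves toward lower own points. A player's \emph{home} consists of own points $1,\dots,s$, and the player's \emph{bar} acts as own point $n+1$.

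On each turn a player rolls two independent fair dice with faces $1,\dots,s$. We count rolls as ordered pairs. Different values give one move of each value, and a \emph{double} gives four moves of the common value. A move of value $d$ takes a piece from own point $j$ to own point $j-d\ge1$. It is \emph{blocked} if the opponent \emph{holds} the destination, that is, has two or more pieces there. A single piece is a \emph{blot}. Landing on an opposing blot \emph{hits} it and sends it to its bar. Pieces on the bar must \emph{enter} the board before their owner makes any other move.

Once all of a player's remaining pieces are home, a move of value $d$ may instead \emph{bear off} a piece from own point $d$, or from the highest occupied own point if that is lower than $d$. A player must use as many moves as possible, and must use the larger die if either die but not both can be used. The moves of one turn form a \emph{play}. The first player to bear off every piece wins.

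The cube starts at value $1$ in the \emph{center}, where both players have access to it. Before rolling, a player with access may offer to double. The opponent either \emph{passes} and pays the current value, or \emph{takes}, in which case the value doubles and only the taker has access. The winner of a finished game receives the value of the cube. The usual gammon rules multiply this by two or three if the loser has borne off no piece. They play no part in our lower bound.

\begin{definition}[Generalized Money Backgammon]
The game has integer parameters $s\ge6$, an even $n\ge2s$, a number $p$ of pieces per player, and a cap $K$ that is a power of two. It follows the rules above, except that no double may raise the cube above $K$. A position lists the locations of the pieces, the state of the cube and the player on turn. Its equity $V$ is Black's expected payoff under optimal play.
\end{definition}

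Ordinary backgammon has $n=24$, $s=6$ and $p=15$. The choice $K=1$ removes the cube. Our definition differs from that of \cite{witter} by including the cube and by letting $s$ grow.

We exclude positions in which both players are on the bar and both hold all $s$ of their home points. Such a position never arises in play: a player who has just moved and is still on the bar has entered a piece in the opposing home. Like \cite{witter}, we do not otherwise ask that positions be reachable from an opening position.

\begin{definition}[Backgammon Equity]
The input consists of $n$, $s$ and $p$ in unary, $K$ and a rational number $\theta$ in binary, and a position. The problem is to decide whether $V\ge\theta$.
\end{definition}

\section{EXPTIME-Membership}\label{sec:upper}
This section shows that the equity is well defined and can be computed in exponential time. Having exponentially many positions is not enough by itself, because positions can repeat. We also bound how long they can keep repeating.

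\begin{theorem}\label{thm:upper}
The exact equity and an optimal play can be computed in exponential time. In particular, Backgammon Equity is in EXPTIME.
\end{theorem}

\begin{proof}
A state of the game is a position together with any pending roll or double. The number $Z$ of states is at most exponential in the input length. By Lemma~\ref{lem:ends} below, there is a polynomial $L$ such that, from every state and under all strategies, the game ends within $L$ turns with probability at least $s^{-2L}$. A finite turn-based stochastic game that ends with probability one under all strategies has a value and optimal positional strategies \cite{condon,shapley}.

Fix such strategies. The values of the states then solve a nonsingular linear system. After scaling by $s^2$, the system is integral and the absolute values in each row of its matrix sum to at most $2s^2$. By Cramer's rule, every value has denominator at most $\Delta=(2s^2)^Z$.

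Now stop the game with payoff zero after $H$ turns. This changes each value by at most $3K(1-s^{-2L})^{\lfloor H/L\rfloor}$, which is less than $1/(2\Delta^2)$ for some exponentially large $H$. Backward induction solves the stopped game in exponential time, using numbers of exponential length. Only one fraction with denominator at most $\Delta$ is that close to a computed value, and continued fractions recover it. The exact values determine an optimal play. \qed
\end{proof}

With $K=1$ and payoffs $0$ and $1$, the same proof computes the optimal probability of winning.

McMullen showed that ordinary backgammon ends with probability one \cite{zare}. The next lemma is a quantitative version for large boards. The ideas of calling the rolls and of using parity come from that argument.

\begin{lemma}\label{lem:ends}
Someone who calls each roll after seeing the play so far can end the game within $L=O(p^3n^2)$ turns, whatever the players do.
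\end{lemma}

\begin{proof}
It suffices to force some piece to be borne off within $O(p^2n^2)$ turns, so assume that none is. Call a position a \emph{deadlock} if neither player has a legal move of value $2$, $4$ or $6$.

We first reach a deadlock. On each turn, call a double of $2$, $4$ or $6$, choosing one that allows a move if there is one. Say that a piece is \emph{regular} if it is on an odd own point. Since $n$ is even, pieces on the bar are regular, and regular pieces of opposite colors never meet. Even moves preserve regularity. An irregular piece makes at most $n$ moves before it is hit and becomes regular. Every hit involves an irregular piece, so there are $O(pn)$ hits and $O(pn^2)$ moves. Two consecutive turns without a move mean a deadlock, which therefore occurs within $O(pn^2)$ turns.

In a deadlock both players are on the bar. Suppose that Black is not, and let $y$ be Black's highest occupied point. Then $y\ge7$, since otherwise a six bears off. So White holds $y-2$ and $y-4$. White cannot move from one to the other and must therefore be on the bar. Then Black holds points $2$ and $4$ and can move from $4$ to $2$, a contradiction. The argument for White is symmetric. It follows that each player holds own points $2$ and $4$.

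One player, say Black, can enter with some value $d\ne2$. Call $(2,2)$ for White, who cannot move. Call $(d,2)$ for Black until Black's bar is empty, and then $(2,2)$ until Black cannot move. This takes $O(pn)$ turns and transfers Black's pieces on point $4$ to point $2$. Then proceed to the next deadlock and repeat.

After the first deadlock, the pieces on either player's own point $2$ cannot be hit, and our calls cannot move them without bearing off. Their number grows with each deadlock. Hence there are at most $2p$ deadlocks. \qed
\end{proof}

\section{EXPTIME-Hardness of the Walk Game}\label{sec:walk}
This section isolates the arithmetic behind our reduction. We first define the problem we reduce from and then the game that the rally will play.

\begin{definition}[Tape Game]
The input is a binary tape, a finite set $Q$ of states with an initial state and some losing states, a tape cell for each state, and a table $\delta:Q\times\{0,1\}^3\to Q\times\{0,1\}$. In a round with state $q$, let $b$ be the bit in the cell of $q$. Black picks a bit $y$ and then an adversary picks a bit $z$. If $\delta(q,b,y,z)=(q',b')$, then $b'$ replaces $b$ and the state becomes $q'$. The problem is to decide whether Black can avoid the losing states forever.
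\end{definition}

Every language in EXPTIME is decided by an alternating Turing machine in polynomial space \cite{cks}. We may assume that the machine has one binary tape, has two options at each step and halts on every branch. Let $Q$ record its state and head position, let rejecting states be losing, and let accepting states idle. This shows that the Tape Game is EXPTIME-Hard.

\begin{definition}[Walk Game]
The input is a finite set $N$ of nonzero integers, called nodes, and an initial state. A node $u$ is \emph{special} if $u^*=-u/3$ is also a node. A state $(u,v,S)$ consists of a previous node $u$, a current node $v$, and a finite set $S$ of integers, called marks, with $-u-v\in S$. There are two kinds of transition.
\begin{itemize}
\item A \emph{step} picks a node $v'$ with $v+v'\in S$, replaces that mark by its negative, and replaces $(u,v)$ by $(v,v')$.
\item If $u$ is special, an \emph{interrupt} replaces the mark $-u-v$ by $-u^*-v$ and replaces $u$ by $u^*$.
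\end{itemize}
The adversary may interrupt whenever $u$ is special. If there is no interrupt, Black takes a step. A state with no step is \emph{stuck}. The problem is to decide whether Black can avoid stuck states forever.
\end{definition}

The board will only handle instances with some extra structure.

\begin{definition}[Orderly Instance]
An instance of the Walk Game is orderly if it comes with a finite set $M=-M$ of integers such that the following hold.
\begin{enumerate}
\item[(O1)] If $u$ is special, then $2u^*\in M$ and $u^*$ is not special.
\item[(O2)] Every reachable state has $u\ne v$, $2v\notin M$, $S\subseteq M$, $|S|\ge2$, and $2r\notin S$ for all $r\in N$. No transition from it creates a mark that is already present.
\item[(O3)] In every reachable state, at most one $\sigma\in S\setminus\{-u-v\}$ has $\sigma-v\in N$.
\item[(O4)] Every reachable state has a \emph{phase} in $\{0,\dots,39,*\}$. A step adds one modulo $40$, or leads from $*$ to $22$. An interrupt leads from $21$ to $*$. The node $v$ is special exactly in phase $20$, and $u$ is special exactly in phase $21$. The initial state and all reachable stuck states have phase $0$.
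\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:walk}
The Walk Game is EXPTIME-Hard, even for orderly instances with all integers written in unary.
\end{theorem}

\begin{proof}
We reduce from the Tape Game. Nodes and marks will at first be linear forms in formal variables, which Lemma~\ref{lem:integers} replaces by small integers. Our gadgets are in the spirit of the toggles used in motion planning \cite{dhl}.

The marks are grouped into disjoint \emph{registers}, each closed under negation, and $S$ always contains exactly one mark of each register. Tape cell $i$ has a register $\{\pm\beta_i\}$ whose sign stores its bit. There is also a dummy register $\{\pm\beta_0\}$, and a register $\{\pm\gamma\}$ that holds $\gamma$ between uses. An \emph{edge} is a pair of nodes, possibly equal, whose sum lies in a register. Steps follow edges, and Lemma~\ref{lem:edges} shows that there are no edges besides those named below. A \emph{port} is a node that consists of a new variable $\pi$.

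\paragraph{Link gadget.}
A link from node $\xi$ to node $\zeta$ has its own variable $\lambda$ and consists of the path
\[
\xi,\quad -\tfrac12(\xi+\lambda),\quad \lambda,\quad -\tfrac12(\lambda+\zeta),\quad \zeta .
\]
Its edges have sums $\eta,-\eta,\eta',-\eta'$, where $\eta=(\xi-\lambda)/2$ and $\eta'=(\lambda-\zeta)/2$. We add registers $\{\pm\eta\}$ and $\{\pm\eta'\}$, which initially hold $\eta$ and $\eta'$. Black can cross the link in four steps, cannot turn back, and leaves both registers as they were. The link cannot be entered from $\zeta$.

\paragraph{Switch gadget.}
A switch on a register has an input port $\pi$, joined to an output node $\sigma-\pi$ for each $\sigma$ in the register. Exactly one of these edges can be used at any visit. The step negates the register's mark and cannot be retraced, and the output reached reveals the mark.

\paragraph{Choice gadget.}
Take a switch on $\{\pm\gamma\}$ with input $\pi$, and add the node $\pi-2\gamma$. Black steps to $\gamma-\pi$, after which the register holds $-\gamma$. There are now two routes.

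The route for $y=0$ uses the mark $-\gamma$ to step to $\pi-2\gamma$. It then follows a link to a new port and a second link out of the gadget. The route for $y=1$ follows a link from $\gamma-\pi$ to another switch on $\{\pm\gamma\}$, crosses it, and follows a link out. Both routes restore $\gamma$ and take ten steps from $\pi$.

\paragraph{Adversary gadget.}
This gadget has its own variables $\alpha$ and $\kappa$, the nodes $\pm\alpha$, $\pm3\alpha$ and $\kappa\pm\alpha$, and the register
\[
\{\pm(\kappa+2\alpha),\ \pm(\kappa-2\alpha)\}.
\]
Between visits the register holds $-(\kappa+2\alpha)$ or $-(\kappa-2\alpha)$. A first switch negates this mark. If the result is $\kappa+2\alpha$, a link leads to $3\alpha$, and the next step goes to $\kappa-\alpha$. If it is $\kappa-2\alpha$, a link leads to $-3\alpha$, and the next step goes to $\kappa+\alpha$. The previous node is now special, and the register's mark depends on the adversary as follows.
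\[
\begin{array}{c|c|c}
(u,v) & \text{ no interrupt } & \text{ interrupt }\\ \hline
(3\alpha,\ \kappa-\alpha) & -(\kappa+2\alpha) & -(\kappa-2\alpha)\\
(-3\alpha,\ \kappa+\alpha) & -(\kappa-2\alpha) & -(\kappa+2\alpha)
\end{array}
\]
In either row the adversary can produce either mark, and we read this decision as the bit $z$. The pairs $\{\kappa+\alpha,\alpha\}$ and $\{\kappa-\alpha,-\alpha\}$ are also edges, but their sums do not appear in the table, so they are never used.

Links lead from both nodes $\kappa\pm\alpha$ to one common switch on the register, whose output reveals $z$. For each $z$, a link leads to a further switch that negates the mark again, and a last link leaves the gadget. The visit takes twenty steps.

\paragraph{Assembly.}
A losing state of the Tape Game is represented by a port with no way out. Every other state $q$ is represented by the input of the following sequence. We use separate gadgets for each combination of bits learned so far in the round, so the current node remembers them.
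\begin{enumerate}
\item A switch on the cell of $q$ reveals $b$ and flips it, and a link follows.
\item A choice gadget determines $y$.
\item An adversary gadget determines $z$.
\item Let $\delta(q,b,y,z)=(q',b')$. A switch acts on the cell of $q$ if $b'=b$, and on the dummy register otherwise. A link leads to the port that represents $q'$.
\end{enumerate}
Finally, add a link from a new port to the port of the initial state, and start the Walk Game in the state reached by crossing it. Each round of the Tape Game takes $5+10+20+5=40$ steps, and Black can avoid stuck states exactly when Black can avoid losing states.

Let $M$ consist of all registers and all forms $\pm2\alpha$. By Lemma~\ref{lem:edges}, the special nodes are the nodes $\pm3\alpha$, which gives (O1). Counting steps within a round gives (O4). No edge joins a node to itself, so no register contains twice a node. The current node is never $\pm\alpha$, and each transition changes a mark within its register. These facts give (O2). Two steps are available only at the node $\gamma-\pi$ of a choice gadget, where one of them uses the mark $-\gamma=-u-v$. This gives (O3). \qed
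\end{proof}

\begin{lemma}\label{lem:edges}
The construction has no edges other than those named in its description, and its special nodes are exactly the nodes $\pm3\alpha$.
\end{lemma}

\begin{proof}
Every link either ends at a port whose variable does not occur in its start, or leads from the output of a switch to $\pm3\alpha$. So some port variable has coefficient $\pm1$ in $\xi+\zeta$. Hence $\xi\ne\zeta$. Moreover $(\xi+\zeta)/2$ is not a node, because nodes without link variables have integer coefficients.

Suppose that two nodes sum to a mark of the link with variable $\lambda$. The coefficient of $\lambda$ in that mark is $\pm\frac12$, so one of the nodes is $-(\xi+\lambda)/2$ or $-(\lambda+\zeta)/2$. By symmetry take the former. The other node must be $\xi$, $\lambda$, $(\xi+\zeta)/2$ or $\lambda+(\xi-\zeta)/2$. The last two are not nodes, and the first two give edges of the link.

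Suppose instead that the sum lies in another register. It then contains no link or port variable. A link variable has coefficient $0$, $1$ or $-\frac12$ in each node, so it occurs in neither summand. If a port variable $\pi$ occurs, the summands are an output $\sigma-\pi$ and either $\pi$ or $\pi-2\gamma$. The first case is a switch edge. In the second, $\sigma=\pm\gamma$, and $\sigma-2\gamma$ lies in a register only for $\sigma=\gamma$. If no port variable occurs, both summands have the form $\pm\alpha$, $\pm3\alpha$ or $\kappa\pm\alpha$. The only possibilities are
\[
\kappa+2\alpha=(\kappa-\alpha)+3\alpha=(\kappa+\alpha)+\alpha
\]
and the same identities with $-\alpha$ in place of $\alpha$.

For the second claim, every node other than $\pm\alpha$ and $\pm3\alpha$ contains a variable $\pi$, $\lambda$ or $\kappa$. All nonzero coefficients of these variables in nodes have absolute value $\frac12$ or $1$. So $u=-3r$ with $u,r\in N$ forces $u=\pm3\alpha$ and $r=\mp\alpha$. \qed
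\end{proof}

\begin{lemma}\label{lem:integers}
In polynomial time, the variables can be replaced by integers of polynomial magnitude without changing the game or its orderliness.
\end{lemma}

\begin{proof}
List the nonzero forms among $r$, $r-r'$, $r+3r'$, $\sigma-\sigma'$ and $r+r'-\sigma$, where $r,r'\in N$ and $\sigma,\sigma'\in M$. It suffices to keep these polynomially many forms nonzero. Assign the variables one at a time, using even integers so that all nodes and marks are integers. Each form forbids at most one value of its last variable. The smallest permitted nonnegative even value is therefore polynomially bounded. \qed
\end{proof}

\section{EXPTIME-Hardness of Backgammon}\label{sec:hard}
This section reduces orderly instances of the Walk Game to Backgammon Equity. Black takes the steps, the dice act as the adversary, and White's best play returns Black's pieces to the start. Letting chance stand in for an adversary is familiar from probabilistic planning \cite{littman}. Here we must also account exactly for every roll that leaves the simulation.

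\begin{theorem}\label{thm:hard}
Backgammon Equity is EXPTIME-Complete. It is EXPTIME-Hard for every fixed cap $K\ge2$, even when $n\le6s$, the cube is centered and both players have borne off a piece.
\end{theorem}

\begin{proof}
Membership is Theorem~\ref{thm:upper}. For hardness, take an orderly instance and let $W\ge2$ bound the absolute values in $N\cup M$. Let $k=\max(k_0,100W)$, where $k_0$ is the constant of Lemma~\ref{lem:race}. Set
\[
s=k^{10},\quad m=7W,\quad t=s-m,\quad c=s-5W,\quad x=2s-1,\quad n=x+4c-1 .
\]
Then $n$ is even and $2s\le n\le6s$. The node $r$ will correspond to the die value $c+r$, which lies between $t+1$ and $s-2$.

\paragraph{Staircases.}
Each player has $k^2(t+1-j)$ pieces on own point $j$ for $1\le j\le t$, and Black has $k^7$ extra pieces on point $1$. We call these the \emph{staircases}. All other pieces in play are \emph{loose}. We choose $p$ to exceed the larger number of pieces in play by one. Both players have then borne off a piece, so there are no gammons.

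Call a position \emph{tame} if the cube is centered, each player has at most $k$ loose pieces, and each staircase differs from the one above by at most $k$ insertions and deletions of pieces. In a tame position, the \emph{favorite} is White if White is not on the bar, and Black if only White is on the bar. The idea is that White leads the race by $k^7$ pieces, but needs about $s/m\ge k^9$ turns to enter. Lemmas~\ref{lem:race} and~\ref{lem:cube} show that a favorite who is on turn wins exactly one stake.

\begin{table}[t]
\centering
\caption{The rally position $R(E,T,v)$. The offset $j$ ranges over $-2W,\dots,2W$. White has two pieces on each listed point unless another number is given.}
\label{tab:board}
\begin{tabular}{|p{3.3cm}|p{4.2cm}|p{3.9cm}|}
\hline
Points & White & Black \\
\hline
$1,\dots,t$ & none & staircase \\ \hline
$t+1,\dots,s+m$ & every point & none \\ \hline
layer 0: $x+j$ & every $j\ne0$, and one piece on $x$ & none \\ \hline
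layer 1: $x+c+j$ & every $j\notin N$ & one piece at $j=v$, unless $v=\bot$ \\ \hline
layer 2: $x+2c+j$ & every $j\notin M$ & one piece at each $j\in T$ \\ \hline
layer 3: White's own points $t+1,\dots,s$ & all except own points $c+r$ with $r\in N$, and three pieces on own point $s-1$ & for each $u\in E$, one piece on $x+3c-u$, which is White's own point $c+u$ \\ \hline
White's own points $1,\dots,t$ & staircase & none \\ \hline
bar & none & one piece \\
\hline
\end{tabular}
\end{table}

\paragraph{Rally positions.}
Let $E$ be a multiset of one or two nodes. Let $T\subseteq M$ be nonempty, with $2r\notin T$ for all $r\in N$. Let $v$ be a node or the symbol $\bot$. Table~\ref{tab:board} defines the position $R=R(E,T,v)$, in which the cube is centered and Black is on turn. White's only blot is on $x$, at distance $4c$ from Black's bar. The position $\widehat R$ is the same, except that Black's bar piece stands on $x$, White's blot is on the bar, and White is on turn.

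We use two kinds of rally position. A reachable state $(u,v,S)$ of the Walk Game has the \emph{live} position $R(\{u\},S\setminus\{-u-v\},v)$. Positions with $v=\bot$ are \emph{dead}. White has at most $74W$ loose pieces and Black has fewer. Staircase pieces cannot be hit within three turns of $R$ or $\widehat R$, so all positions reached in that time without a cube action are tame.

Write $e(R)=V(R)+1$. White is the favorite in $R$. By Lemma~\ref{lem:cube}, Black does not double, and every play without a hit has equity $-1$. By Lemma~\ref{lem:black}, every hitting play leads to $\widehat{R'}$ for some rally position $R'$. Lemma~\ref{lem:white} evaluates that position. Together they give
\begin{equation}\label{eq:rally}
e(R)=\sum_{\text{hitting rolls}}\Bigl(A+\rho\max_{R'}e(R')\Bigr),
\qquad A=\frac{2t^2}{s^4},\quad \rho=\frac{2}{s^4},
\end{equation}
where the maximum is over the hitting plays of the roll.

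\paragraph{Dead positions.}
By Lemma~\ref{lem:black}, a dead position has one hitting roll for each distinct special node in $E$. The hit replaces one copy of that node by a node that is not special. So \eqref{eq:rally} gives
\[
e(R(E,T,\bot))=
\begin{cases}
0 & \text{if no entry of $E$ is special,}\\
A & \text{if exactly one entry is special,}\\
A+\rho A & \text{if $E$ is one special node taken twice,}\\
2(A+\rho A) & \text{if $E$ is two different special nodes.}
\end{cases}
\]
None of these values depends on $T$.

\paragraph{Live positions.}
By Lemma~\ref{lem:black}, one double performs a step and, in phase $21$, another performs the interrupt. The remaining hitting rolls lead to dead positions and contribute
\[
2\sum_{r\in N\setminus\{v\}}\Bigl(A+\rho\, e\bigl(R(\{u,r\},T,\bot)\bigr)\Bigr)
\]
to \eqref{eq:rally}. Since $u\ne v$, this sum depends on the state only through whether $u$ and $v$ are special. By (O4) it is a number $G_\phi\ge0$ determined by the phase $\phi$.

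Let $\phi^+$ be the phase that follows $\phi$ after a step. Define $41$ numbers $F_\phi$ by
\begin{equation}\label{eq:ideal}
F_\phi=G_\phi+(A+\rho F_{\phi^+})+[\phi=21]\,(A+\rho F_*),
\end{equation}
where the bracket is $1$ if its condition holds and $0$ otherwise. Since $2\rho<1$, this system has a unique solution. The solution is positive and rational, and we can compute it in polynomial time.

For a reachable state $X$ with phase $\phi$ and live position $R$, define the deficit $D(X)=F_\phi-e(R)$. If $X$ is stuck, then $\phi=0$, and the double that would perform a step leads to a dead position with $e=0$. Hence
\begin{equation}\label{eq:stuck}
D(X)=\rho F_1>0 .
\end{equation}
Otherwise, subtracting \eqref{eq:rally} from \eqref{eq:ideal} gives
\begin{equation}\label{eq:deficit}
D(X)=\rho\min_{X'}D(X')+[\phi=21]\,\rho D(X^*),
\end{equation}
where $X'$ ranges over the results of a step and $X^*$ is the result of the interrupt.

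Equations \eqref{eq:stuck} and \eqref{eq:deficit} describe the fixed point of a contraction. So $D$ is the limit of the iteration that starts from zero, and in particular $D\ge0$. Every iterate vanishes on the states from which Black wins the Walk Game, so $D=0$ there. From any other state the adversary can force a stuck state within a bounded number of transitions, and induction on that number gives $D>0$.

Output the live position of the initial state and the threshold $\theta=F_0-1$. The equity equals $\theta$ if Black wins the Walk Game, and is smaller otherwise. The numbers $n$, $s$ and $p=O(k^{22})$ are polynomial in $W$, so Theorem~\ref{thm:walk} completes the proof. \qed
\end{proof}

It remains to prove the four lemmas used above. The first is the only estimate of winning chances that we need.

\begin{lemma}\label{lem:race}
There is an absolute constant $k_0$ such that, for $k\ge k_0$, the favorite in a tame position can win a game played to the end with probability at least $0.9$, whoever is on turn.
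\end{lemma}

\begin{proof}
The favorite first moves all loose pieces into the staircase and then bears off a piece with every move. We show that this plan fails with probability $o(1)$ as $k\to\infty$, uniformly over positions and opposing strategies. Recall that $1\le m\le k$.

\paragraph{Gathering.}
The favorite is not on the bar, so the opponent's staircase has already passed all of the favorite's pieces. Call a roll \emph{awkward} if it is a double, if a die exceeds $t$, or if a die or the sum of the dice equals the current distance between two opposing loose pieces. Given the past, a roll is awkward with probability $O(k^2/s)$. So with probability $1-o(1)$, neither player has an awkward roll while the favorite gathers during the first $10k$ turns.

Without an awkward roll, the opponent can neither enter nor hit, and the favorite can spend each die on a loose piece without being blocked or hitting. The loose pieces can travel a total distance of at most $6ks$. The sum of $20k$ dice exceeds $6ks$ with probability $1-o(1)$ by Chebyshev's inequality. Hence gathering ends within $10k$ turns. A die left over in its last turn bears off a piece.

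\paragraph{Bearing off.}
Call the favorite's own point $t+1-i$ \emph{level} $i$. We claim that, with probability $1-o(1)$, every level $i\ge2$ keeps at least two pieces while any of the levels $1,\dots,i-1$ is occupied. As long as this holds, every move can bear off a piece.

After gathering, level $i$ has at least $k^2i-2k$ pieces. Levels $1,\dots,i-1$ together have at most $k^2i(i-1)/2+2k\le k^2i^2/2$. While one of them is occupied, level $i$ loses a piece only to a move of value $t+1-i$. Each of the $m+i-1\ge i$ larger values removes a piece from levels $1,\dots,i-1$.

A turn gives on average $\mu=2(s+1)/s^2$ moves of each value. Consider the next $\lceil3k^2i/(4\mu)\rceil$ turns. The number of moves with larger values has mean at least $3k^2i^2/4$. The number with value $t+1-i$ has mean at most $3k^2i/4+1$. Each number is a sum of independent variables in $[0,4]$, so its variance is at most four times its mean. By Chebyshev's inequality, except with probability $O(1/(k^2i))$, the first exceeds $k^2i^2/2$ and the second is below $7k^2i/8$. In that case the claim cannot first fail at level $i$. The error probabilities sum to $O(k^{-2}\log s)=o(1)$.

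\paragraph{Ending contact.}
During the bear-off, only an entering piece can hit the favorite. Consider the first $\lceil k^{3/2}s/m\rceil$ turns after gathering. Level $1$ loses pieces to $m+1$ values, so its expected loss in this period is $O(k^{3/2})$. By Markov's inequality it keeps two pieces with probability $1-o(1)$. The favorite then holds all of own points $1,\dots,t$ throughout the period.

Meanwhile an opponent on the bar must enter whenever a die exceeds $t$. This has probability at least $m/s$ per turn, so $k$ such turns occur in expected time at most $ks/m$. By Markov's inequality, the opponent's bar empties within the period with probability $1-o(1)$. No hit or block is possible afterwards.

\paragraph{Counting moves.}
Let $B=k^2t(t+1)/2$. White has between $B-k$ and $B+2k$ pieces in play, and Black has between $B+k^7-k$ and $B+k^7+2k$. The number of moves offered by a roll has mean $\nu=2+2/s$ and variance at most $4/s$. Each of the totals below therefore has variance $O(B/s)=O(k^{12})$, and lies within $k^{13/2}$ of its mean with probability $1-o(1)$. A move bears off at most one piece.

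Suppose that White is the favorite, and let $\tau=\lfloor B/\nu+k^7/8\rfloor$. White's turns $10k+1,\dots,\tau$ offer $B+k^7/4+o(k^7)$ moves, so White finishes by turn $\tau$. Black's first $\tau$ turns also offer $B+k^7/4+o(k^7)$ moves, which is too few.

Suppose that Black is the favorite, and let $\tau=\lfloor B/\nu+k^7\rfloor$. Black's turns $10k+1,\dots,\tau$ offer $B+2k^7+o(k^7)$ moves, so Black finishes by turn $\tau$. With probability $1-O(mk^8/s)=1-o(1)$, none of White's first $k^8$ rolls contains a die above $t$. Black holds points $1,\dots,t$ during these turns, so White stays on the bar. White's turns $k^8+1,\dots,\tau$ offer fewer than $B-k^8$ moves, which is too few. \qed
\end{proof}

The cube turns this estimate into an exact value.

\begin{lemma}\label{lem:cube}
Every tame position has equity in $[-1,1]$. If it has a favorite, then the favorite's optimal expected payoff is nonnegative, and it is exactly $1$ when the favorite is on turn. When the other player is on turn, doubling is not optimal.
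\end{lemma}

\begin{proof}
There are no gammons, so each player can guarantee $-1$ by never doubling and passing any double. Now let the favorite move as in Lemma~\ref{lem:race}, take every double and never redouble.

If the favorite never doubles, the final stake is $1$ or $2$, and the expected payoff is at least $0.9-0.1\cdot2>0$. If the favorite doubles and the opponent takes, the final stake is $2$ or $4$, and the expected payoff is at least $0.9\cdot2-0.1\cdot4>1$. A favorite on turn therefore secures $1$ by doubling. If the opponent doubles, the favorite's expected payoff is at least $2(0.9-0.1)>1$, which is worse for the opponent than not doubling. \qed
\end{proof}

We next list Black's hitting plays.

\begin{lemma}\label{lem:black}
In the live position of $(u,v,S)$, the following are the only rolls that allow a hit. Their hitting plays lead exactly to the positions $\widehat{R'}$ with $R'$ as stated.
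\begin{enumerate}
\item[(a)] The double of $c+v$. Here $R'$ is the live position after any one step, or $R(\{v\},S,\bot)$ if the state is stuck.
\item[(b)] The double of $c+u^*$, if $u$ is special. Here $R'$ is the live position after the interrupt.
\item[(c)] The values $c+v$ and $c+r$ in either order, for $r\in N\setminus\{v\}$. Here $R'=R(\{u,r\},S\setminus\{-u-v\},\bot)$.
\end{enumerate}
In a dead position, the hitting rolls are the doubles of $c+u^*$ for special $u\in E$, and $R'$ is obtained by replacing one copy of $u$ in $E$ by $u^*$.
\end{lemma}

\begin{proof}
Black must enter first, and can do so only with a value $c+r$ where $r\in N$. The entering piece lands on $x+3c-r$. If the roll is not a double, the other die must reach $x$ in one move. Only a piece in layer 1 is within distance $s$ of $x$, which gives (c).

Consider the double of $c+r$. Black's loose pieces are at distances $c+v$, $2c+\sigma$ with $\sigma\in T$, $3c-u$ with $u\in E$, and $4c$ from $x$. Since $c>5W$, a hit by one of them must take one, two, three or four moves, respectively. This requires $r=v$, $2r=\sigma$, $3r=-u$ or $r=0$. The second and fourth are impossible.

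In the third case $r=u^*$. The intermediate points are open, because $2u^*\in M$ and $u^*\in N$. Entering and hitting use all four moves. This gives (b) and the claim about dead positions. Note that $u^*\ne v$, because $2v\notin M$.

Finally let $r=v$. Two moves enter and hit, and we check all other moves of value $c+v$.
\begin{itemize}
\item Staircase pieces cannot move, since $c+v>t$ and Black cannot bear off.
\item The piece on $x$ is blocked, since $t<x-c-v\le s+m$.
\item The piece that entered is blocked, since its destination has offset $-2v\notin M$ in layer 2.
\item The piece on $x+3c-u$ can \emph{advance} to offset $-u-v\in M$ in layer 2. Black's offsets in that layer are then exactly $S$.
\item A piece at offset $\sigma$ in layer 2 can \emph{launch} to offset $v'=\sigma-v$ in layer 1 exactly when $v'\in N$. Then $v'\ne v$ by (O2), so its next destination $x+v'-v$ is blocked.
\end{itemize}
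By (O3), at most one launch is available without the advance. Black must use as many moves as possible, so the remaining moves are the advance and one launch, or the advance alone if no launch exists. The launches correspond exactly to the steps of the Walk Game, which gives (a). \qed
\end{proof}

The last lemma shows that an optimal White keeps the rally going on exactly two rolls.

\begin{lemma}\label{lem:white}
Every live or dead position $R$ satisfies
\[
V(\widehat R)+1=\frac{2t^2}{s^2}+\frac{2}{s^2}\bigl(V(R)+1\bigr).
\]
\end{lemma}

\begin{proof}
Black is the favorite in $\widehat R$, so White does not double. On the $t^2$ rolls with no die above $t$, White cannot enter, and the equity is $1$ by Lemma~\ref{lem:cube}.

Next take a roll whose larger die is $a>t$, other than $(s,s-1)$ and $(s-1,s)$. White can enter on point $a$ and finish the play without leaving a blot. On a double, White moves all three pieces from $a$ to $2a$, which differs from $x$ because $x$ is odd. Otherwise the smaller die is some $b\le s-2$. White plays it from own point $t$ if $b<t$, and with the third piece on own point $s-1$ if $b\ge t$. Either move lands in the staircase. Black cannot hit in reply, so White will be the favorite and on turn. The equity is $-1$, the least possible.

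On the two remaining rolls, White enters with one value $a\in\{s-1,s\}$ and must then play the other value $b$. Since $a+b=x$, continuing from $a$ hits Black's blot and produces $R$. By Lemma~\ref{lem:black}, at most $2|N|$ rolls hit from $R$, so
\begin{equation}\label{eq:few}
V(R)\le-1+4|N|/s^2 .
\end{equation}
We show that every other move of value $b$ is worse for White.

Such a move splits a pair, and it hits nothing. Indeed, among the points $t+1,\dots,s+m$, only $a$ is at distance $b$ from a Black piece. A move from layer $i\in\{0,1,2\}$ lands on $x+(i+1)c+j$ with $3W-1\le j\le7W$, whereas Black's pieces have $|j|\le W$. The only possible move inside White's home goes from own point $s$ to own point $1$.

The move also leaves a White blot at some distance $g$ in front of a Black piece, with $1\le g<s+m$.
\begin{itemize}
\item If it starts in $t+1,\dots,s+m$, take the piece left behind and Black's piece on $x$.
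\item If it starts in layer 0, the moved piece is a blot because $3W-1>2W$. Take it and a Black piece in layer 2, which exists because $T$ is nonempty.
\item If it starts in layer 1 or 2, take the piece left behind and a Black piece in the next layer.
\item If it starts on White's own point $s$, take the piece left behind and a Black piece in layer 3.
\end{itemize}
Black is not on the bar. If $g\le s$, Black can hit with every roll $(g,d)$ with $d<t$ and $d\ne g$, playing $d$ in the staircase. If $g>s$, Black can hit with every non-double $(d,g-d)$ with $m\le d\le s$, except for at most $k$ values of $d$ whose intermediate point White occupies. In both cases at least $s/2$ rolls hit and make Black the favorite. By Lemma~\ref{lem:cube} the equity is at least $-1+1/(2s)$. This exceeds the bound in \eqref{eq:few}, because $s>8|N|$.

So White moves to $R$ on both rolls. Averaging over all $s^2$ rolls gives the formula. \qed
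\end{proof}

The same positions show that choosing a play is hard, with no threshold involved.

\begin{corollary}
For every fixed cap $K\ge2$, with $n$, $s$ and $p$ given in unary, finding an optimal play for a given position and roll is EXPTIME-Hard. In particular, it cannot be done in polynomial time.
\end{corollary}

\begin{proof}
Take a language in EXPTIME and an input word. Build a Tape Game in which Black's first bit selects between two games on separate cells, one for the language and one for its complement. Black wins exactly one of them. Apply both reductions, and take the live position at the first branching node $v=\gamma-\pi$, together with the double of $c+v$.

By Lemma~\ref{lem:black} there are two hitting plays, and they lead to states of the same phase. Exactly one of these states has deficit zero. By Lemma~\ref{lem:white}, its play is strictly better than the other and has equity above $-1$, whereas plays without a hit have equity $-1$. The optimal play thus decides membership of the word. The last claim follows from the time hierarchy theorem. \qed
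\end{proof}

\section{Conclusion}
Backgammon with fair dice and a capped doubling cube is EXPTIME-Complete when the board, the dice and the number of pieces are given in unary. For this generalization, that answers Demaine's question and places backgammon in the same class as chess, checkers and Go. The upper bound also answers Witter's containment question for the game with two fair six-sided dice.

We have not proved a matching lower bound for six-sided dice or for play without the cube. Our rally needs a piece to travel from the bar to the contested point in four moves, which ties the dice to the board. Without the cube, a miss would leave an equity that we can only estimate, and the error would swamp the outcome of the simulation. It also remains open whether approximating the equity is EXPTIME-Hard with polynomially many pieces.

\end{document}
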